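# A SHORT PROOF OF CHOW'S THEOREM ON ESTIMATING TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

The points $f(k/n)$, $1\le k\le n$, of a plane curve are observed without their labels, in isotropic Gaussian noise of known variance. Chow (1987) constructed from these data a random set $T_n$ that converges almost surely to $f([0,1])$ in the Hausdorff metric whenever $f$ is continuously differentiable. We give a short proof for the same estimator, under the same conditions on its tuning parameters. The proof applies to every Lipschitz $f$ and gives a rate. Chow also asserted that $T_n$ eventually contains the whole curve if $f'$ never vanishes. We prove this for simple arcs and for simple curves that close up smoothly, and we show that it is false in general.

**0. Introduction.** Let $f\colon[0,1]\to\mathbb C$ be a curve with trajectory $L=f([0,1])$. At stage $n$ one sees, in unknown order, the points

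$$Z_{n,k}=f(k/n)+e_{n,k},\qquad 1\le k\le n. \tag{0.1}$$

For each $n$, the real and imaginary parts of the $e_{n,k}$ are independent $N(0,\sigma^2)$ variables, and $\sigma>0$ is known. Chow (1987) estimated $L$ by an upper level set $T_n$ of a deconvolution statistic $X_n$. His main theorem says that the Hausdorff distance $d_H(T_n,L)$ tends to $0$ almost surely for every $f\in C^1$.

The difficulty is that the mean of $X_n$ is an average of translates of a kernel that changes sign. Chow bounds this mean from below on $L$ by splitting it into four sums. He treats the zeros of $f'$ by Sard's theorem, and the random error by a covering argument.

We use the fact that Hausdorff convergence only requires the mean to be large *somewhere near* each point of $L$. For this it is enough that a local average of the mean be large, and a band-limited average makes the kernel nonnegative. The lower bound then reduces to counting points, with no cases for crossings, endpoints or zeros of $f'$. The random error is bounded on the whole plane by Jensen's inequality and Hoeffding's lemma, with no covering.

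The closest later work is Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012, Section 5), continued by Capitao-Miniconi, Gassiat and Lehéricy (2023). These authors consider i.i.d. samples and different estimators, built from nonnegative band-limited kernels, and they obtain faster rates than ours. Such kernels, and the resulting lower bound by the mass of a small ball, are taken from their work. Here the nonnegative kernel is only a test function, which allows us to keep Chow's estimator. Bounding the random error on the Fourier side is also standard [Stefanski (1990) and both papers just cited]. Genovese et al. do this through a bracketing inequality for the supremum of the empirical characteristic function. We need a bound at only one frequency at a time.

Section 3 proves the main theorem, using only facts (a) and (b) of Section 1. Section 4 deals with the separate question of whether $L\subseteq T_n$.

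**1. Preliminary facts on the Bessel function $J_1$.** Identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$. Put $h(x)=J_1(|x|)/|x|$ and $h(0)=\frac12$.

(a) Poisson's integral [Watson (1944), page 25] reads

$$h(x)=\frac1\pi\int_{-1}^1\sqrt{1-u^2}\,\cos(|x|u)\,du=\frac1{2\pi}\int_{|\xi|\le1}e^{i\langle x,\xi\rangle}\,d\xi. \tag{1.1}$$

Thus $2h$ is the characteristic function of the uniform law on the unit disc, and $|h|\le\frac12$. The first integral shows that $h(x)$ is positive and decreasing in $|x|$ for $|x|\le1$.

(b) The constant $M=\sup_{u\ge0}\sqrt u\,\max(|J_0(u)|,|J_1(u)|)$ is finite [Watson (1944), page 195]. Hence $|h(x)|\le M|x|^{-3/2}$.

(c) For real $a$ we have $\int_0^\infty h(t+ia)\,dt=(\sin a)/a$, read as $1$ when $a=0$. Indeed, (1.1) gives

$$h(t+ia)=\frac1{2\pi}\int_{\mathbb R}e^{itu}g(u)\,du,\qquad g(u)=\int_{\{s:\,s^2+u^2\le1\}}e^{ias}\,ds.$$

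The function $g$ is continuous with compact support, and $h(t+ia)$ is even and integrable in $t$. Fourier inversion gives $\int_{\mathbb R}h(t+ia)\,dt=g(0)=2(\sin a)/a$.

(d) For $b\ge0$, (1.1) gives

$$\int_0^bh(t)\,dt=\frac2\pi\int_0^1\frac{\sqrt{1-u^2}}u\,\sin(bu)\,du\ge0.$$

The inequality holds because the weight decreases, so each positive arch of the sine outweighs the negative arch after it. This observation is Chow's.

**2. Statements of the results.** Fix constants $\varepsilon,\eta$ and positive sequences $\delta_n,\lambda_n$ with

$$\frac13<\varepsilon<\frac1{2\eta}<\frac12,\qquad \lambda_n=\delta_n^{\varepsilon-1},\qquad \delta_n\to0,\qquad \lambda_n/n\to0. \tag{2.1}$$

Put $\tau_n=\delta_n^{\eta\varepsilon}$. Chow's statistic is the real-valued symmetric function of the data

$$X_n(z)=\frac{\delta_n}n\sum_{k=1}^n\int_{|\xi|\le\lambda_n}e^{i\langle z-Z_{n,k},\xi\rangle+\sigma^2|\xi|^2/2}\,h(\delta_n\xi)\,d\xi. \tag{2.2}$$

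With $m_n(z)=\mathbb EX_n(z)$, his two level sets are

$$E_n=\{z: m_n(z)\ge\tau_n\},\qquad T_n=\{z: X_n(z)\ge2\tau_n\}.$$

For statements about $T_n$ he also assumes that there are positive sequences $a_n=o(\tau_n)$ and $d_n\to\infty$ such that

$$\sum_n\frac{d_n^2}{u_n}\Big(1-\frac{u_n}{1152\pi^2}\Big)^n<\infty,\qquad\text{where } u_n=a_n^2\sigma^4e^{-\sigma^2\lambda_n^2}. \tag{2.3}$$

Our (2.1) is his (2.7), and our (2.3) is his (2.9) and (2.10). Define

$$r_n=\big(\pi M\delta_n\lambda_n^{1/2}/\tau_n\big)^{2/3}=(\pi M)^{2/3}\,\delta_n^{(1+\varepsilon-2\eta\varepsilon)/3}, \tag{2.4}$$

which tends to $0$.

**THEOREM 1.** *Let $f$ be Lipschitz and assume* (2.1). *Then $d_H(E_n,L)\le r_n$ for all large $n$. If* (2.3) *also holds, then almost surely $d_H(T_n,L)\le r_n$ for all large $n$.*

This contains Chow's consistency theorem for arbitrary $C^1$ curves (his Theorem 3), and adds a rate to it.

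Write $N(S,r)=\{z:\operatorname{dist}(z,S)\le r\}$. When $f'$ has no zero, Chow's Theorems 1 and 2 assert further that, for $S_n=E_n$ and $S_n=T_n$ respectively, eventually

$$L\subseteq S_n\subseteq N(L,\rho_n),\qquad \rho_n=(4\pi M^2)^{2/3}\delta_n^{(1-2\eta\varepsilon)/3}. \tag{2.5}$$

Since $r_n=o(\rho_n)$, Theorem 1 gives the second inclusion. It also gives both inclusions, for every Lipschitz $f$, if $S_n$ is replaced by $N(S_n,r_n)$. For $S_n$ itself, the first inclusion needs an additional hypothesis.

**THEOREM 2.** *Let $f$ be $C^1$ with $f'$ nowhere zero, and assume* (2.1). *Let $S_n=E_n$; or assume also* (2.3), *let $S_n=T_n$, and read each conclusion as holding almost surely.*

(i) *Each point of $L$ belongs to $S_n$ for all but finitely many $n$.*

(ii) *Suppose that $f$ is one-to-one on $[0,1]$, or that $f$ is one-to-one on $[0,1)$ with $f(0)=f(1)$ and $f'(0)=f'(1)$. Then $L\subseteq S_n$ for all large $n$.*

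(iii) *There are smooth $f$, with $f'$ nowhere zero, such that $L\not\subseteq S_n$ for every large $n$. One example has a single crossing. Another is a simple closed curve with a corner at $f(0)=f(1)$.*

Chow's choice of parameters is $\delta_n=(c\log n)^{-1/(4\eta\varepsilon)}$ with $c>0$. For this choice $\lambda_n^2=o(\log n)$, because $1-\varepsilon<2\eta\varepsilon$. Taking $a_n=1/\log n$ and $d_n=n$, we get $u_n=n^{-o(1)}$, so (2.3) holds. The exponent of $1/\log n$ in $r_n$ is $(1+\varepsilon-2\eta\varepsilon)/(12\eta\varepsilon)$, which tends to $\frac16$ as $\varepsilon\downarrow\frac13$ and $\eta\downarrow1$. The corresponding exponent in his Corollary 4 is $\frac1{12}$.

**COROLLARY 3.** *For each $\kappa<\frac16$, the parameters can be chosen so that, for every Lipschitz $f$, almost surely $d_H(T_n,L)=O((\log n)^{-\kappa})$.*

**3. Proof of Theorem 1.** We drop the subscript $n$ from $\delta,\lambda,\tau,r$, and take $n$ so large that $\delta\le1$. Then $\lambda\ge1$ and $\delta\lambda=\delta^\varepsilon\le1$. We shall use

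$$\tau=o(\delta\lambda),\qquad \lambda r^2\to\infty. \tag{3.1}$$

The first relation holds because $\eta>1$. The second holds because $\lambda r^3=(\pi M\delta\lambda/\tau)^2\to\infty$ and $r\to0$.

Taking expectations in (2.2) cancels the Gaussian factor, so

$$m_n(z)=\frac1n\sum_{k=1}^nK\big(z-f(k/n)\big),\qquad K(x)=\delta\int_{|\xi|\le\lambda}e^{i\langle x,\xi\rangle}h(\delta\xi)\,d\xi. \tag{3.2}$$

**LEMMA 3.1.** *For all $x$,* $\ |K(x)|\le\pi\delta\min\big(\lambda^2/2,\ M\lambda^{1/2}|x|^{-3/2}\big)$.

**LEMMA 3.2.** *There is $c>0$ such that, for all large $n$ and all $z\in L$,*

$$\max_{|w-z|\le r}m_n(w)\ge c\,\delta\lambda.$$

**LEMMA 3.3.** *Under* (2.3), *almost surely $\sup_{z\in\mathbb C}|X_n(z)-m_n(z)|\le\tau$ for all large $n$.*

To deduce the theorem, put $F_n=\{z:m_n(z)\ge3\tau\}$. If $\operatorname{dist}(z,L)>r$, then $m_n(z)<\tau$ by Lemma 3.1 and (2.4). Thus $E_n\subseteq N(L,r)$. Lemma 3.2 and (3.1) give $L\subseteq N(F_n,r)$ for large $n$. Hence $d_H(S_n,L)\le r$ for any set $S_n$ with

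$$F_n\subseteq S_n\subseteq E_n. \tag{3.3}$$

The set $E_n$ satisfies (3.3). By Lemma 3.3, almost surely $T_n$ does too for all large $n$. It remains to prove the lemmas.

**PROOF OF LEMMA 3.1.** By Section 1(a), for $0<t<\frac12$ the set $\{\xi:|\xi|\le\lambda,\ h(\delta\xi)>t\}$ is a disc centered at $0$, of some radius $b_t\le\lambda$. Write $h(\delta\xi)$ in (3.2) as the integral over $t$ of the indicators of these discs. Then (1.1) gives

$$K(x)=2\pi\delta\int_0^{1/2}b_t^2\,h(b_tx)\,dt.$$

Now use $|h|\le\frac12$ for the first bound and Section 1(b) for the second. □

**PROOF OF LEMMA 3.2.** Let $V$ be a random point of the plane with density

$$p(x_1+ix_2)=\text{const}\cdot\Big(\frac{\sin(x_1/8)}{x_1}\cdot\frac{\sin(x_2/8)}{x_2}\Big)^4.$$

Then $\mathbb E|V|^2<\infty$ and $c_0=\min_{|x|\le2}p(x)>0$. The characteristic function $\hat p$ is even and vanishes outside $[-\frac12,\frac12]^2$, hence outside the unit disc. Averaging over $V$ therefore removes the cutoff in (3.2):

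$$\mathbb EK(x-V/\lambda)=\delta\int_{\mathbb C}e^{i\langle x,\xi\rangle}h(\delta\xi)\,\hat p(\xi/\lambda)\,d\xi.$$

Let $U$ be uniform on the unit disc and independent of $V$. Then $2h(\delta\xi)\hat p(\xi/\lambda)$ is the characteristic function of the symmetric variable $\delta U+V/\lambda$. By Fourier inversion,

$$\mathbb EK(x-V/\lambda)=2\pi^2\delta\lambda^2\,\mathbb E\,p(\lambda x-\lambda\delta U).$$

The right side is nonnegative for every $x$. It is at least $2\pi^2c_0\delta\lambda^2$ when $|x|\le1/\lambda$.

Let $A\ge1$ be a Lipschitz constant for $f$, and let $z=f(\theta)$. For large $n$, at least $\lfloor n/(A\lambda)\rfloor\ge n/(2A\lambda)$ indices $k$ satisfy $|k/n-\theta|\le1/(A\lambda)$, and for these $|z-f(k/n)|\le1/\lambda$. Consequently

$$\mathbb E\,m_n(z-V/\lambda)\ge2c\,\delta\lambda,\qquad c=\pi^2c_0/(2A).$$

By Lemma 3.1, Chebyshev's inequality and (3.1), the event $|V|>\lambda r$ contributes at most

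$$\frac{\pi\delta\lambda^2}2\cdot\frac{\mathbb E|V|^2}{(\lambda r)^2}=o(\delta\lambda)$$

to this expectation, uniformly in $z$. For large $n$ the event $|V|\le\lambda r$ thus contributes at least $c\delta\lambda$. So $m_n\ge c\delta\lambda$ at some point within distance $r$ of $z$. □

**PROOF OF LEMMA 3.3.** Put

$$\varphi_n(\xi)=\frac1n\sum_{k=1}^ne^{-i\langle Z_{n,k},\xi\rangle},\qquad D_n=\varphi_n-\mathbb E\varphi_n.$$

Hoeffding's lemma [Hoeffding (1963)] states that $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/2}$ for real $s$ if $-1\le Y\le1$. By independence, each of the four variables $\pm\operatorname{Re}D_n(\xi)$, $\pm\operatorname{Im}D_n(\xi)$ therefore has moment generating function at most $e^{s^2/(2n)}$. The largest of the four is at least $|D_n(\xi)|/\sqrt2$, so $\mathbb Ee^{t|D_n(\xi)|}\le4e^{t^2/n}$ for $t\ge0$.

Let $\nu$ be any probability measure on $\mathbb C$, and let $y>0$. The inequalities of Markov and Jensen, with $t=ny/2$, give

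$$P\Big(\int|D_n|\,d\nu\ge y\Big)\le e^{-ty}\int\mathbb Ee^{t|D_n|}\,d\nu\le4e^{-ny^2/4}. \tag{3.4}$$

Take $\nu$ to have density $\delta e^{\sigma^2|\xi|^2/2}/(2W)$ on $|\xi|\le\lambda$. The normalizing constant is $W=\pi\delta\sigma^{-2}(e^{\sigma^2\lambda^2/2}-1)$. By (2.2) and $|h|\le\frac12$,

$$\sup_z|X_n(z)-m_n(z)|\le W\int|D_n|\,d\nu.$$

Apply (3.4) with $y=a_n/W$. Since $\delta\to0$ and $u_n\to0$, for large $n$ we obtain

$$P\Big(\sup_z|X_n(z)-m_n(z)|\ge a_n\Big)\le4e^{-nu_n/(2\pi\delta)^2}\le4e^{-nu_n}\le4\Big(1-\frac{u_n}{1152\pi^2}\Big)^n.$$

This is summable by (2.3), because $d_n^2/u_n\to\infty$. The Borel–Cantelli lemma and $a_n=o(\tau)$ complete the proof of the lemma, and of Theorem 1. □

**4. Proof of Theorem 2.** By (3.3), it suffices to prove (i) and (ii) for $F_n$, and (iii) for $E_n$. All three come from magnifying the curve by the factor $\lambda$. Extend $f$ to a $C^1$ function on $\mathbb R$, periodically in the closed case of (ii).

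**LEMMA 4.1.** *Let $I_n=(\theta_n-\alpha_n,\theta_n+\beta_n]$ with $\alpha_n,\beta_n\ge0$. Suppose that, for a fixed $c_1>0$,*

$$|f(s)-f(\theta_n)|\ge c_1|s-\theta_n|,\qquad s\in I_n. \tag{4.1}$$

*Suppose that along a sequence of $n$ we have $\theta_n\to\theta\in[0,1]$, $\lambda(z_n-f(\theta_n))\to\zeta\in\mathbb C$, $\lambda\alpha_n\to\alpha$ and $\lambda\beta_n\to\beta$, where $\alpha,\beta\in[0,\infty]$. Then along that sequence*

$$\frac1{n\delta\lambda}\sum_{k/n\in I_n}K\big(z_n-f(k/n)\big)\to\pi\int_{-\alpha}^{\beta}h\big(\zeta-tf'(\theta)\big)\,dt. \tag{4.2}$$

If $\zeta=0$ and $\alpha+\beta=\infty$, the limit in (4.2) is at least $\pi/|f'(\theta)|$, by Sections 1(c) and 1(d).

For (i), fix $z\in L$. It has finitely many preimages in $[0,1]$, since $f'\ne0$. Cut $(0,1]$ midway between consecutive preimages. On each piece, take $\theta_n$ to be the corresponding preimage; then (4.1) holds by compactness. Adding the limits (4.2) with $z_n=z$ shows that $m_n(z)/(\delta\lambda)$ has a positive limit. By (3.1), $z\in F_n$ for large $n$.

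For (ii), suppose that $z_n=f(\theta_n)\notin F_n$ for infinitely many $n$, with $\theta_n\in[0,1]$. Take $I_n=(0,1]$ for an arc and $I_n=(\theta_n-\frac12,\theta_n+\frac12]$ for a closed curve. In both cases the left side of (4.2) is $m_n(z_n)/(\delta\lambda)$. The quotient $|f(s)-f(s')|/|s-s'|$, defined as $|f'(s)|$ on the diagonal, is continuous. It has no zero on the compact set $[0,1]^2$ in the first case, or on $\{s'\in[0,1],\ |s-s'|\le\frac12\}$ in the second. This gives (4.1). Along a subsequence the limits $\theta,\alpha,\beta$ exist, and $\alpha+\beta=\infty$. So $m_n(z_n)/(\delta\lambda)$ has a positive limit along it, which contradicts $m_n(z_n)<3\tau=o(\delta\lambda)$.

For (iii), consider the cubic

$$\gamma(t)=\frac{(t^2-1)(1+it)}{2+2i}.$$

Its derivative never vanishes, and its only double point is $\gamma(\pm1)=0$, where $\gamma'(-1)=i$ and $\gamma'(1)=1$. Put $H=\int_{\mathbb R}|h(t)|\,dt$ and $v=2\pi H$. Reparametrize $\gamma|_{[-2,2]}$ (a crossing) or $\gamma|_{[-1,1]}$ (a corner) smoothly over $[0,1]$, with nonvanishing speed, so that the two zeros $\theta'<\theta''$ of the resulting $f$ satisfy

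$$f'(\theta')=iv,\qquad f'(\theta'')=1.$$

Let $a=3\pi/2$ and $z_n=f(\theta'+a/(v\lambda))$. Then $z_n\in L$ for large $n$, and $\lambda z_n\to ia$. Cut $(0,1]$ midway between $\theta'$ and $\theta''$, and apply (4.2) to each piece with $\zeta=ia$. The limit for the first piece is at most $\pi H/v=\frac12$. By Section 1(c), the limit for the second is $2\pi(\sin a)/a=-\frac43$ for the crossing and $\pi(\sin a)/a=-\frac23$ for the corner. Hence $m_n(z_n)<0$, and so $z_n\notin E_n$, for every large $n$.

**PROOF OF LEMMA 4.1.** Put

$$K_n^*(x)=\frac{K(x/\lambda)}{\delta\lambda^2}=\int_{|\xi|\le1}e^{i\langle x,\xi\rangle}h(\delta\lambda\xi)\,d\xi.$$

Since $\delta\lambda\to0$, (1.1) shows that $K_n^*\to\pi h$ uniformly. By Lemma 3.1, $|K_n^*(x)|\le\pi\min(\frac12,M|x|^{-3/2})$. With $s_n(t)=\lceil n(\theta_n+t/\lambda)\rceil/n$, the left side of (4.2) equals

$$\int_{\{t:\,s_n(t)\in I_n\}}K_n^*\big(\lambda[z_n-f(s_n(t))]\big)\,dt.$$

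Now $|\lambda(s_n(t)-\theta_n)-t|\le\lambda/n\to0$. So the argument of $K_n^*$ tends to $\zeta-tf'(\theta)$, and the indicator of the domain tends to that of $(-\alpha,\beta)$ almost everywhere. On the domain, (4.1) shows that the argument has modulus at least $c_1|t|-C$ for a constant $C$. The integrand is therefore bounded by a fixed multiple of $(1+|t|)^{-3/2}$, and dominated convergence gives (4.2). □

**5. Remarks.** (i) *The inclusion $L\subseteq T_n$.* By Theorem 2(iii), this inclusion cannot hold in the generality stated in Chow's Theorems 1 and 2 and Corollary 4. The proof of his Lemma 3.2 reduces to a simple closed curve and then treats it locally as one segment traversed at one speed. Near a crossing or a corner, however, a negative lobe of $K$ can fall on a slowly traversed branch and outweigh a fast one. His consistency theorem is unaffected, as Theorem 1 shows.

(ii) *Existence alone, and unknown $\sigma$.* If one only wants some strongly consistent estimator for $f\in C^1$, then (3.4) and compactness suffice. The following minimum distance argument, in the tradition of Wolfowitz (1957), gives no rate. It does not use the value of $\sigma$, a possibility raised in Chow's Section 6(iv). Capitao-Miniconi et al. (2023) treat unknown noise, with rates, under a dependence condition on the signal.

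Let $\nu$ be the standard Gaussian law on $\mathbb C$. Say that a curve $g$ and a number $s\ge0$ *fit* at stage $n$ if

$$\int|\varphi_n-\psi_{n,g,s}|\,d\nu<n^{-1/3},\qquad \psi_{n,g,s}(\xi)=\frac{e^{-s^2|\xi|^2/2}}n\sum_{k=1}^ne^{-i\langle g(k/n),\xi\rangle}.$$

Enumerate the pairs in which $s$ is rational and $g$ is a polynomial over $\mathbb Q+i\mathbb Q$. Among those that fit, let $(g_n,s_n)$ be the first to minimize $\lceil s+\|g\|_{C^1}\rceil$; take $(0,0)$ if none fits. We claim that $g_n([0,1])\to L$ almost surely.

By (3.4) and the Borel–Cantelli lemma, almost surely $(f,\sigma)$ fits for all large $n$. Fitting is an open condition and the enumerated pairs are dense in $C^1\times[0,\infty)$, so $s_n+\|g_n\|_{C^1}$ stays bounded. By the Arzelà–Ascoli theorem, every subsequence has a further one along which $s_n\to s$ and $g_n\to g$ uniformly. For large $n$,

$$\int|\psi_{n,g_n,s_n}-\psi_{n,f,\sigma}|\,d\nu<2n^{-1/3}.$$

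Bounded convergence and the continuity of characteristic functions then show that the convolution of $\mu_g$ with a centered isotropic Gaussian of variance $s^2$ equals that of $\mu_f$ with one of variance $\sigma^2$. Here $\mu_g$ is the image under $g$ of Lebesgue measure on $[0,1]$. If $s\ne\sigma$, one of the compactly supported laws $\mu_f,\mu_g$ would be the convolution of the other with a nondegenerate Gaussian, which is impossible. So $\mu_g=\mu_f$, and comparing supports gives $g([0,1])=L$. Along the subsequence, $d_H(g_n([0,1]),L)\le\|g_n-g\|_\infty\to0$. This proves the claim.
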